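# Approximate Completeness Guarantees for Incomplete Ontology Reasoners: Equality, Amenability, and a Dichotomy for Horn-SHIQ

Claude

*Autonomous unpublished manuscript*

## Abstract

Finitely many tests can certify the completeness of a monotonic reasoner that ignores the names of individuals, provided that the query has a suitable nonrecursive rewriting. A single recursive axiom can make such certification impossible. We ask when tests can still bound what a reasoner loses. Call a reasoner *ε-complete* if, on every data set, it either reports unsatisfiability or returns all certain answers of some satisfiable subset that omits at most an ε-fraction of the assertions. We consider instance queries, no unique name assumption, and data without inequality assertions.

We prove a dichotomy for satisfiable Horn-$\mathcal{SHIQ}$ ontologies in normal form. For a *tame* ontology and each rational $\varepsilon>0$, one can compute a finite test suite that certifies ε-completeness on data of arbitrary size and shape. For every other ontology, no finite suite certifies a loss below a fixed positive constant, as long as data and queries may use a concept name not occurring in the ontology. Deciding tameness is ExpTime-complete. We also associate a Horn ontology with each finitely presented group and show that, in the same setting, arbitrarily small losses can be certified if and only if the group is amenable.

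## 1. Introduction

Applications that manage large amounts of data often rely on ontology reasoners that sacrifice completeness for scalability. Their developers usually know the ontology and the queries in advance, but not the data. They would therefore like to run some tests once and obtain a guarantee for all future data sets.

Cuenca Grau, Motik, Stoilos, and Horrocks (2012) developed a framework for this purpose. Their basic assumptions are that adding data never removes answers (*monotonicity*) and that the names of individuals are irrelevant (*weak faithfulness*). Under these assumptions, a finite test suite certifies completeness whenever the query is rewritable into a union of conjunctive queries. They also showed that no such suite exists for the query $A(x)$ and the axiom $\exists R.A\sqsubseteq A$. Their remedy for recursion is to assume that the reasoner computes the certain answers of some first-order theory. This excludes from the outset reasoners that stop applying rules, or stop merging individuals, after a bounded number of rounds.

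The same authors point out that one would like to quantify incompleteness when it cannot be avoided. In this paper, we investigate when finite tests can do so under the two basic assumptions alone.

In Section 3 we measure incompleteness by the fraction of the data that a reasoner effectively disregards. An ontology is *approximately testable* if finite test suites can certify arbitrarily small bounds on this fraction. We prove one general obstruction to approximate testability of Horn ontologies, and one general sufficient condition. All results concern instance queries and unsatisfiability, over data that may contain equalities but not inequalities.

In Section 4 we show that the two conditions meet for Horn-$\mathcal{SHIQ}$ in normal form (Theorem 4.3). We associate a finite directed graph with the at-most restrictions of an ontology. Over a signature with a concept name not used in the ontology, approximate testability holds exactly when no strongly connected component of this graph both *splits* and *merges*. The criterion is ExpTime-complete, and the test suites are computable when it holds. One functional role admits approximate tests, even though its instance queries are not expressible in monadic datalog. Two unconstrained functional roles do not, and adding further axioms can make testing possible again.

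In Section 5 we allow axioms that identify the two ends of a path. For the ontology describing the actions of a finitely presented group, again with one additional concept name, approximate testability is equivalent to amenability of the group (Theorem 5.1). It is therefore undecidable for general Horn ontologies.

Our measure of loss comes from property testing, which has been applied to database queries by Chen and Yoshida (2019) and to recursive queries by Adler, Lutz, Manière, Przybyłko, and Schulze (2026). Stopping a derivation at a stage where little changes is an idea from robust satisfiability of Horn and width-one constraints (Zwick, 1998; Kun, O'Donnell, Tamaki, Yoshida, & Zhou, 2012; Dalmau & Krokhin, 2013). That idea essentially settles the case without at-most restrictions. Our contribution concerns equality, which can transport unboundedly much information through a single individual.

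Hyperfiniteness and amenability have been used to test sparse graphs (Benjamini, Schramm, & Shapira, 2010) and relations between permutations (Becker, Lubotzky, & Mosheiff, 2021). Here the data has unbounded degree and may be an expander even when it is satisfiable, so we decompose the space of logical types instead. Approximations of ontology-mediated queries with a different, qualitative kind of guarantee were studied by Haga, Lutz, Sabellek, and Wolter (2021).

## 2. Preliminaries

### 2.1 Description Logics and Horn TBoxes

A *signature* $\Sigma$ is a finite set of concept names and role names. A *role* is a role name or its inverse. A *$\Sigma$-ABox* is a finite set of assertions $B(a)$, $r(a,b)$, and $a\approx b$, with $B,r\in\Sigma$. We interpret $\approx$ as identity, and distinct individuals may denote the same element.

A *Horn TBox* $\mathcal T$ is a finite set of constant-free rules $\varphi(\vec x)\to\exists\vec y.\psi(\vec x,\vec y)$ over concept and role names. Here $\varphi$ is a possibly empty conjunction of atoms, and $\psi$ is a conjunction of atoms, an equality, or $\bot$. Throughout, $\mathcal T$ is satisfiable and $\Sigma$ contains its signature $\mathsf{sig}(\mathcal T)$.

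Each satisfiable $\mathcal T\cup\mathcal A$ has a *universal model*, which maps homomorphically into every model of $\mathcal T\cup\mathcal A$, respecting the individuals. One can take the initial model of the Skolemised theory. A conjunctive query (CQ) holds of named individuals in this model exactly when it is entailed.

A Horn-$\mathcal{SHIQ}$ TBox in *normal form* consists of axioms

$$A_1\sqcap\dots\sqcap A_k\sqsubseteq C,\quad A\sqsubseteq\exists R.B,\quad A\sqsubseteq\forall R.B,\quad A\sqsubseteq{\le}1\,R.B,\quad R\sqsubseteq S,\quad \mathsf{Trans}(R),$$

where $A$, $A_i$, and $B$ are concept names or $\top$, and $C$ is a concept name or $\bot$. Roles in at-most restrictions have no transitive subroles.

We use the standard elimination of transitivity (Kazakov, 2009; Eiter, Ortiz, Šimkus, Tran, & Xiao, 2012). The TBox $\mathcal T^\flat$ omits the transitivity axioms of $\mathcal T$. For each axiom $A\sqsubseteq\forall S.B$ and each transitive subrole $R$ of $S$, it adds $A\sqsubseteq\forall R.B^R$, $B^R\sqsubseteq\forall R.B^R$, and $B^R\sqsubseteq B$, with $B^R$ fresh. Each model of $\mathcal T$ expands to a model of $\mathcal T^\flat$. Each model of $\mathcal T^\flat$ becomes a model of $\mathcal T$ when its roles are closed under transitivity and the role inclusions. Hence the two TBoxes agree on satisfiability and on entailed concept assertions over $\Sigma$.

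### 2.2 Queries, Abstract Reasoners, and Test Suites

The *instance query* $\mathcal Q_B$ asks for the instances of the concept name $B$. We write $\mathsf{cert}(\mathcal Q,\mathcal T,\mathcal A)$ for the certain answers formed from individuals of $\mathcal A$ and $\mathcal Q$.

We recall the notions of Cuenca Grau et al. (2012), specialised to a fixed constant-free $\mathcal T$. An *abstract reasoner* is a computable function $\mathsf{ans}$. It returns a verdict $\mathsf{ans}(*,\mathcal T,\mathcal A)\in\{\mathsf t,\mathsf f\}$, where $\mathsf t$ means 'unsatisfiable', and a set of answers $\mathsf{ans}(\mathcal Q,\mathcal T,\mathcal A)$ for each union of CQs $\mathcal Q$. It is *sound* if all its verdicts $\mathsf t$ and all its answers are correct.

Let $h$ be a map on individuals with $h(\mathcal A)\subseteq\mathcal A'$. We say that $\mathsf{ans}$ *respects* $h$ if the following two conditions hold.

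- Verdict $\mathsf t$ on $\mathcal A$ implies verdict $\mathsf t$ on $\mathcal A'$.
- If both verdicts are $\mathsf f$, then $h$ maps answers on $\mathcal A$ to answers on $\mathcal A'$, for each instance query over $\Sigma$.

The reasoner is *monotonic* if it respects inclusions, *weakly faithful* if it respects isomorphisms, and *strongly faithful* if it respects all $h$ with $h(\mathcal A)=\mathcal A'$. Let $\mathcal C$ be the class of monotonic and weakly faithful reasoners.

A *test suite* $\mathbf S$ consists of a finite set $\mathbf S_\bot$ of ABoxes unsatisfiable with $\mathcal T$, and a finite set $\mathbf S_Q$ of pairs $\langle\mathcal A,\mathcal Q\rangle$ with $\mathcal T\cup\mathcal A$ satisfiable. A reasoner *passes* $\mathbf S$ if it returns $\mathsf t$ on $\mathbf S_\bot$ and returns all certain answers on each pair in $\mathbf S_Q$ for which its verdict is $\mathsf f$.

## 3. Approximate Completeness Guarantees

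### 3.1 Approximately Exhaustive Test Suites

**Definition 3.1.** *A reasoner $\mathsf{ans}$ is* ε-complete *for $\mathcal T$ over $\Sigma$ if each $\Sigma$-ABox $\mathcal A$ with $\mathsf{ans}(*,\mathcal T,\mathcal A)=\mathsf f$ has a subset $\mathcal A'$ such that*

- *$|\mathcal A\setminus\mathcal A'|\le\varepsilon|\mathcal A|$ and $\mathcal T\cup\mathcal A'$ is satisfiable, and*
- *$\mathsf{cert}(\mathcal Q_B,\mathcal T,\mathcal A')\subseteq\mathsf{ans}(\mathcal Q_B,\mathcal T,\mathcal A)$ for each concept name $B\in\Sigma$.*

*A test suite is* ε-exhaustive *if each reasoner in $\mathcal C$ that passes it is ε-complete. The TBox $\mathcal T$ is* approximately testable *over $\Sigma$ if an ε-exhaustive suite exists for each $\varepsilon>0$.*

For $\varepsilon=0$, this is completeness for all instance queries over $\Sigma$. For $\varepsilon>0$, an answer that survives every deletion of at most $\varepsilon|\mathcal A|$ assertions cannot be missed, and the same holds for an inconsistency.

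**Example 3.2.** Let $\mathcal T=\{\exists R.A\sqsubseteq A\}$, and consider the reasoner that applies this axiom for $n$ rounds. On a long path it finds a vanishing proportion of the answers, so counting answers yields no guarantee.

Now let $d(a)$ be the length of a shortest $R$-path from $a$ to an asserted instance of $A$ in an ABox without equalities. For some $j\le n$, the assertions $R(a,b)$ with $d(a)=j+1$ and $d(b)=j$ form at most a $1/(n+1)$ fraction of the ABox. After they are deleted, every remaining certain answer is one that the reasoner found. ◇

We next remove reasoners from the problem. An assertion $B(a)$ is *$n$-entailed* by $\mathcal A$ if it follows from $\mathcal T$ and a subset of $\mathcal A$ that mentions $a$ and has at most $n$ assertions. The ABox is *$n$-satisfiable* if all its subsets of size at most $n$ are satisfiable with $\mathcal T$.

**Definition 3.3.** *The TBox $\mathcal T$ has the* $(n,\varepsilon)$-removal property *over $\Sigma$ if each $n$-satisfiable $\Sigma$-ABox $\mathcal A$ has a subset $\mathcal A'$ such that $|\mathcal A\setminus\mathcal A'|\le\varepsilon|\mathcal A|$, $\mathcal T\cup\mathcal A'$ is satisfiable, and $B(a)$ is $n$-entailed by $\mathcal A$ whenever $B\in\Sigma$ and $a\in\mathsf{cert}(\mathcal Q_B,\mathcal T,\mathcal A')$.*

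Let $\mathbf S^n$ contain, up to isomorphism, all $\Sigma$-ABoxes with at most $n$ assertions. The unsatisfiable ones form $\mathbf S^n_\bot$, and the others are paired with every instance query over $\Sigma$.

**Proposition 3.4.** *If $\mathcal T$ has the $(n,\varepsilon)$-removal property, then $\mathbf S^n$ is ε-exhaustive. Otherwise, each test suite whose ABoxes have at most $n$ assertions is passed by a sound, monotonic, and strongly faithful reasoner that is not ε-complete.*

*Proof.* Let $\mathsf{ans}\in\mathcal C$ pass $\mathbf S^n$ and have verdict $\mathsf f$ on $\mathcal A$. By monotonicity and weak faithfulness, its verdict is $\mathsf f$ on each test that embeds into $\mathcal A$. Thus $\mathcal A$ is $n$-satisfiable, and the reasoner returns all $n$-entailed answers on $\mathcal A$. The removal property supplies the required $\mathcal A'$.

For the second claim, define a reasoner from the given suite $\mathbf S$. Its verdict on $\mathcal A$ is $\mathsf t$ exactly when a member of $\mathbf S_\bot$ maps homomorphically into $\mathcal A$. Its answers to $\mathcal Q$ are the tuples $h(\vec b)$, where $\langle\mathcal A_0,\mathcal Q\rangle\in\mathbf S_Q$, $\vec b\in\mathsf{cert}(\mathcal Q,\mathcal T,\mathcal A_0)$, $h(\mathcal A_0)\subseteq\mathcal A$, and $h$ fixes the individuals of $\mathcal Q$. On other TBoxes it returns $\mathsf f$ and no answers.

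This reasoner is computable from a finite table. It is sound, monotonic, and strongly faithful, and it passes $\mathbf S$. On an $n$-satisfiable ABox, it has verdict $\mathsf f$ and returns only $n$-entailed answers to instance queries. Its ε-completeness would therefore imply the removal property. □

### 3.2 Negative Results

In this section, $M$ is either the free monoid on $g_1,g_2$ (with $k=2$) or a nonamenable group generated by $g_1,\dots,g_k$. An *$M$-set* is a nonempty countable set with a right action of $M$.

**Definition 3.5.** *A TBox $\mathcal T$* simulates *$M$ if there are $\mathsf{sig}(\mathcal T)$-ABoxes $\mathcal P_1,\dots,\mathcal P_k$, each containing two distinguished individuals $x$ and $y$, with the following properties. For a model $\mathcal I$ of $\mathcal T$, let $f_i^{\mathcal I}$ be the set of pairs $(h(x),h(y))$ for homomorphisms $h:\mathcal P_i\to\mathcal I$.*

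1. *Each $f_i^{\mathcal I}$ is a partial function, and it is injective if $M$ is a group.*
2. *Each $M$-set $V$ is contained in the domain of a model $\mathcal I$ with $f_i^{\mathcal I}(v)=vg_i$ for all $v\in V$ and all $i$.*

**Theorem 3.6.** *Let $\mathcal T$ be a Horn TBox that simulates $M$, and let $\Sigma$ contain a concept name $A\notin\mathsf{sig}(\mathcal T)$. Then $\varepsilon_0>0$ exists such that every test suite is passed by a sound, monotonic, and strongly faithful reasoner that is not $\varepsilon_0$-complete.*

Intuitively, we let individuals stand for finite views of a two-colouring of $M$. A few assertions can only force individuals of the same colour to be equal. Any nearly complete subset of the assertions, however, identifies individuals of different colours.

Let $W_m$ be the set of elements of $M$ of word length at most $m$, with inverse generators allowed in the group case. Let $\Omega_m=\{0,1\}^{W_m}$. The *colour* of $\omega\in\Omega_m$ is its value $\omega(1)$ at the identity. Let $E_m$ consist of the *$i$-edges* $(\omega,i,\omega')$ satisfying

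$$\omega'(w)=\omega(g_iw)\quad\text{for all }w\in W_{m-1}.\tag{1}$$

The number of $i$-edges does not depend on $i$. Both endpoints of a uniformly random $i$-edge are uniformly distributed.

**Lemma 3.7.** *Fix $n$. For large $m$ there are sets $E'_m\subseteq E_m$, with $|E'_m|/|E_m|\to1$, that have the following property. For any at most $n$ edges of $E'_m$, there are an $M$-set $V$ and a map $h:\Omega_m\to V$ such that $h(\omega)g_i=h(\omega')$ on these edges, and $h$ identifies no vertices of different colours.*

*Proof.* For the free monoid, take $E'_m=E_m$ and $m\ge2n$. Start with singleton classes. Whenever two of the given edges have the same index, equivalent sources, and inequivalent targets, merge the classes of their targets. At most $2n$ merges occur. By (1) and induction, equivalent vertices agree on $W_{m-j}$ after $j$ merges, so each class has a single colour. The edges define two partial functions on the classes, and we extend them arbitrarily to total functions.

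Now let $M$ be a group, which is infinite since it is nonamenable. Call $\omega$ *generic* if, for each $g\in W_{2n+1}\setminus\{1\}$, some $w\in W_{m-2n-2}$ satisfies $\omega(gw)\ne\omega(w)$. For fixed $g$, the equations $\omega(gw)=\omega(w)$ form disjoint paths and cycles of length at least two, so at least half of them are independent. The proportion of nongeneric vertices is thus at most $|W_{2n+1}|\,2^{-|W_{m-2n-2}|/2}$, which tends to zero. Let $E'_m$ contain the edges between generic vertices.

Consider a walk of length $l$ from $\omega$ to $\omega'$, where an $i$-edge traversed backwards contributes $g_i^{-1}$. If the product of its labels is $g$, then (1) gives

$$\omega'(w)=\omega(gw)\quad\text{for all }w\in W_{m-l-1}.\tag{2}$$

In each connected component of the given edges, choose a root $\omega_0$ and a spanning tree. Let $h(\omega)$ be the product along the tree path from $\omega_0$ to $\omega$. Each further edge yields a closed walk at $\omega_0$ of length at most $2n+1$, whose product is $1$ by (2) and genericity. Hence $h$ respects all the given edges. Moreover, $\omega(1)=\omega_0(h(\omega))$ by (2), so $h(\omega)$ determines the colour. We use a separate copy of $M$ for each component, including isolated vertices. □

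**Lemma 3.8.** *There is $\delta_0>0$, depending only on $M$ and its generators, with the following property. Let $f_1,\dots,f_k$ be partial functions on a set $D$, injective if $M$ is a group. Let $P\subseteq D$ and $h:\Omega_m\to D$, where $m\ge1$. Call $(\omega,i,\omega')$* correct *if $f_i(h(\omega))=h(\omega')$, and $h(\omega')\in P$ exactly when $\omega'$ has colour $1$. Then at least a $\delta_0$-fraction of $E_m$ is incorrect.*

*Proof.* Let $\delta$ be the fraction of incorrect edges, and let $p(c)$ be the proportion of vertices mapped to $c\in D$. If the colour of a vertex disagrees with the membership of its image in $P$, then all its incoming edges are incorrect. Such vertices have proportion at most $\delta$, and therefore

$$p(c)\le\tfrac12+\delta\quad\text{for each }c.\tag{3}$$

*(Free monoid)* We may assume $\delta<1/4$. Choose $\omega$ uniformly, and then independently choose an $i$-successor $\omega_i$ for $i=1,2$. The sets $g_1W_{m-1}$ and $g_2W_{m-1}$ are disjoint, so $\omega_1$ and $\omega_2$ are independent and uniform.

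Let $\mathcal E$ be the event that both edges are correct; it fails with probability at most $2\delta$. Call $c$ *reliable* if $\Pr[\mathcal E\mid h(\omega)=c]\ge3/4$. Then $h(\omega)$ is unreliable with probability at most $8\delta$. For reliable $c$, independence gives

$$\tfrac34\,p(c)\le\Pr[h(\omega)=c,\ \mathcal E]\le p(f_1(c))\,p(f_2(c)).$$

Both factors are less than $3/4$ by (3), so $p(c)$ is strictly smaller than each of them. Put $Z=p(h(\omega))$ and $Z_i=p(h(\omega_i))$. We have shown that $Z<\min(Z_1,Z_2)$ with probability at least $1-10\delta$.

The three variables have a common median $z$. The event $Z<\min(Z_1,Z_2)$ requires either $Z<z$, or both $Z_1>z$ and $Z_2>z$. Its probability is thus at most $1/2+1/4$, and so $\delta\ge1/40$.

*(Group)* We use a vector-valued form of the spectral argument for Bernoulli shifts (Kechris & Tsankov, 2008; Lyons & Nazarov, 2011). By Kesten's (1959) theorem, nonamenability yields $0\le\kappa<1$ such that

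$$\frac1k\sum_i\sum_{w\in M}\beta(g_iw)\beta(w)\le\kappa\|\beta\|^2\quad\text{for all real }\beta\in\ell^2(M).\tag{4}$$

Let $\Phi(\omega)\in\ell^2(D)$ be the basis vector of $h(\omega)$. Each partial injection $f_i$ induces an operator $U_i$ on $\ell^2(D)$ of norm at most one. Expand $\Phi=\sum_{S\subseteq W_m}\chi_S\Phi_S$, where $\chi_S(\omega)=\prod_{w\in S}(-1)^{\omega(w)}$. Put $\alpha(S)=\|\Phi_S\|$, and put $\alpha(S)=0$ for all other finite $S\subseteq M$. Then $\sum_S\alpha(S)^2=1$, and (3) gives $\alpha(\emptyset)^2=\sum_cp(c)^2\le\frac12+\delta$.

On a random $i$-edge, $\chi_{S'}(\omega)\chi_S(\omega')$ has expectation $1$ if $S\subseteq W_{m-1}$ and $S'=g_iS$, and expectation $0$ otherwise. Consequently,

$$1-\delta\le\frac1k\sum_i\mathrm E\,\langle U_i\Phi(\omega),\Phi(\omega')\rangle\le\alpha(\emptyset)^2+\frac1k\sum_i\sum_{S\ne\emptyset}\alpha(g_iS)\alpha(S).$$

Define $\beta\ge0$ by $\beta(w)^2=\sum_{S\ni w}\alpha(S)^2/|S|$, so that $\|\beta\|^2=1-\alpha(\emptyset)^2$. By the Cauchy–Schwarz inequality,

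$$\sum_{S\ne\emptyset}\alpha(g_iS)\alpha(S)=\sum_w\sum_{S\ni w}\frac{\alpha(g_iS)\alpha(S)}{|S|}\le\sum_w\beta(g_iw)\beta(w).$$

Now (4) gives $\delta\ge(1-\kappa)(1-\alpha(\emptyset)^2)\ge(1-\kappa)(\frac12-\delta)$. Hence $\delta\ge(1-\kappa)/4$. □

*Proof of Theorem 3.6.* By Proposition 3.4, it suffices to refute the $(n,\varepsilon_0)$-removal property for all $n$. We use expander replacement (Papadimitriou & Yannakakis, 1991). There are constants $d$ and $\eta>0$ such that each finite set carries a graph of degree at most $d$ in which every subset $U$ of at most half the vertices has at least $\eta|U|$ outgoing edges.

Fix $n$ and a large $m$, and construct $\mathcal A$ as follows. Each $i$-edge of $E'_m$ receives its own disjoint copy of $\mathcal P_i$. Its distinguished individuals are called the *ends* of the edge: the copy of $x$ lies *at* the source, and the copy of $y$ at the target. We add $A(u)$ for each end $u$ at a vertex of colour $1$. The copy together with these assertions is the *block* of the edge. Finally, for each vertex we place an expander on the ends at that vertex and assert $u\approx v$ for each expander edge. Then $|\mathcal A|\le c|E_m|$ for a constant $c$ independent of $n$ and $m$.

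Any $n$ assertions meet at most $n$ blocks. Apply Lemma 3.7 to the corresponding edges, and extend $V$ to a model by property 2 of Definition 3.5. Interpret each end at $\omega$ as $h(\omega)$, and interpret $A$ as the image of the vertices of colour $1$. This gives a model of $\mathcal T$ and the chosen assertions. Thus $\mathcal A$ is $n$-satisfiable, and $A(u)$ is not $n$-entailed for any end $u$ at a vertex of colour $0$.

Suppose that $\mathcal A'$ is as in Definition 3.3 and omits $t\le\varepsilon_0|\mathcal A|$ assertions. In a universal model $\mathcal I$ of $\mathcal T\cup\mathcal A'$, no end of colour $0$ belongs to $A^{\mathcal I}$. Give each end its value in $\mathcal I$, or a fresh value if it does not occur in $\mathcal A'$. Let $h(\omega)$ be a most frequent value of the ends at $\omega$, chosen arbitrarily if there are none.

Every other value is taken by at most half of the ends at $\omega$, and retained equalities join ends of equal value. By expansion, at most $2t/\eta$ ends in total differ from the value of their vertex. An edge whose block is intact and whose ends both have the values of their vertices is correct, for $f_i=f_i^{\mathcal I}$ and $P=A^{\mathcal I}$. The fraction of incorrect edges is therefore at most

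$$(1+2/\eta)\,c\,\varepsilon_0+|E_m\setminus E'_m|/|E_m|.$$

Choose $\varepsilon_0$ so that the first term is $\delta_0/2$. For large $m$, this contradicts Lemma 3.8. □

### 3.3 A Sufficient Condition

The *type* $\mathsf{tp}(d)$ of an element in a model of $\mathcal T$ is the set of constant-free CQs over $\Sigma$ with one free variable that hold at $d$. Let $\mathbb X$ be the set of all types. Let $\mathbb E$ contain the triples $(\mathsf{tp}(d),r,\mathsf{tp}(e))$ with $r\in\Sigma$ and $(d,e)\in r^{\mathcal I}$ in some model $\mathcal I$. By first-order compactness, both sets are closed in the product topology, so they are compact metrisable spaces.

Let $F$ be a finite set of such CQs that contains $B(x)$ for each concept name $B\in\Sigma$. Intersecting types with $F$ yields finite sets of *$F$-types* and *$F$-edges*. A map $\psi$ from types or $F$-types into a model $\mathcal I$ of $\mathcal T$ *preserves names* if $\psi(X)\in B^{\mathcal I}$ exactly when $B(x)\in X$, for each $B\in\Sigma$. It *violates* $(X,r,Y)$ if $(\psi(X),\psi(Y))\notin r^{\mathcal I}$.

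**Definition 3.9.** *The set $F$ is* ε-good *if, for each nonnegative weighting of the $F$-edges of total weight at most one, some name-preserving map from the $F$-types into a model of $\mathcal T$ violates edges of total weight at most $\varepsilon$.*

The next lemma adapts the threshold argument mentioned in the introduction.

**Lemma 3.10.** *Let $\mathcal T$ be Horn and let $F$ be $\varepsilon/2$-good. Put $m_0=1$, $m_{j+1}=2|F|m_j+1$, and $J=\lceil4|F|/\varepsilon\rceil+1$. Then $\mathcal T$ has the $(m_J,\varepsilon)$-removal property.*

*Proof.* Let $\mathcal A$ be nonempty and $m_J$-satisfiable. Let $\tau_j(a)$ contain the $q\in F$ such that $q(a)$ follows from $\mathcal T$ and a subset of $\mathcal A$ that mentions $a$ and has at most $m_j$ assertions. These sets increase with $j$, so each individual changes its set at most $|F|$ times. Hence, for some $j<J$, at most $\varepsilon|\mathcal A|/2$ assertions mention an individual with $\tau_j(a)\ne\tau_{j+1}(a)$. Delete these assertions and write $\tau=\tau_j$.

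Consider a remaining assertion. For each of its individuals $a$ and each $q\in\tau(a)$, add to it a subset of $\mathcal A$ witnessing $q(a)$. The resulting ABox has at most $m_{j+1}$ assertions and is therefore satisfiable. In its universal model, the $F$-type of each such $a$ lies between $\tau_j(a)$ and $\tau_{j+1}(a)$, so it equals $\tau(a)$. It follows that

- a remaining assertion $B(a)$ satisfies $B(x)\in\tau(a)$,
- a remaining assertion $a\approx b$ satisfies $\tau(a)=\tau(b)$, and
- a remaining assertion $r(a,b)$ yields an $F$-edge $(\tau(a),r,\tau(b))$.

Let each remaining role assertion contribute weight $1/|\mathcal A|$ to its $F$-edge, and take $\psi$ from Definition 3.9. Delete the at most $\varepsilon|\mathcal A|/2$ assertions whose edges are violated. Then $\psi\circ\tau$ maps the resulting ABox $\mathcal A'$ homomorphically into a model of $\mathcal T$. Since $\psi$ preserves names, each certain answer $a$ to $\mathcal Q_B$ on $\mathcal A'$ satisfies $B(x)\in\tau(a)$, so $B(a)$ is $m_J$-entailed. □

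The advantage of full types is that a type determines the type of a functional successor, which an $F$-type need not do. We therefore pass to the limit. A map with countable range is called *Borel* if all its fibres are Borel sets.

**Definition 3.11.** *The TBox $\mathcal T$ has* measurable models *over $\Sigma$ if, for each finite Borel measure $\mu$ on $\mathbb E$ and each $\varepsilon>0$, there is a name-preserving Borel map with countable range from $\mathbb X$ into a model of $\mathcal T$ whose violated edges have measure less than $\varepsilon$.*

**Theorem 3.12.** *If a Horn TBox $\mathcal T$ has measurable models over $\Sigma$, then an ε-good set exists for each $\varepsilon>0$, and $\mathcal T$ is approximately testable over $\Sigma$.*

*Proof.* Let $F_1\subseteq F_2\subseteq\cdots$ exhaust the CQs, and suppose that none of these sets is ε-good. Lift a weighting that witnesses this for $F_j$ to a finitely supported measure $\mu_j$ on $\mathbb E$. After passing to a subsequence, the $\mu_j$ converge weakly to a measure $\mu$. Take a map $\varphi$ as in Definition 3.11 that violates measure less than $\varepsilon/2$. Let $\nu$ be the sum of the two marginals of $\mu$ on $\mathbb X$.

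By regularity, we can choose compact subsets of finitely many fibres of $\varphi$ that cover $\mathbb X$ up to $\nu$-measure less than $\varepsilon/2$. The concept names partition $\mathbb X$ into finitely many clopen classes, and each fibre lies in one class. Separate the compact sets by disjoint clopen sets inside their classes, and give each clopen set the corresponding value of $\varphi$. On the rest of each class, use one fixed value that $\varphi$ takes on that class.

The resulting map $\varphi'$ is locally constant, preserves names, and violates $\mu$-measure less than $\varepsilon$. By compactness, it factors through the $F_j$-types for all large $j$. Its violated edges form a clopen set, so their $\mu_j$-measure is also less than $\varepsilon$ for large $j$. This contradicts the choice of $\mu_j$. Approximate testability follows from Lemma 3.10 and Proposition 3.4. □

## 4. Testing Reasoners on Horn-SHIQ Ontologies

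### 4.1 Tame and Wild TBoxes

Let $\mathcal T$ be in normal form and, for now, without transitivity axioms. The *label* of an element in a model is the set of concept names of $\mathcal T$ that hold there, together with $\top$. The *link* of a pair $(d,e)$ is the triple $\ell=(t,\rho,t')$, where $t$ and $t'$ are the labels of $d$ and $e$, and $\rho$ is the set of roles over $\mathsf{sig}(\mathcal T)$ that hold from $d$ to $e$. We consider only labels and links that are realised in some model. The link of $(e,d)$ is written $\ell^-$.

A *slot* is an axiom $A\sqsubseteq{\le}1\,R.B$ of $\mathcal T$. The link $(t,\rho,t')$ *fills* this slot if $A\in t$, $R\in\rho$, and $B\in t'$. Let $\mathsf{sl}(\ell)$ be the set of slots filled by $\ell$, and call $\ell$ *functional* if $\mathsf{sl}(\ell)\ne\emptyset$. In any model, links from one element to distinct elements fill disjoint sets of slots.

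**Definition 4.1.** *The* link graph *of $\mathcal T$ has the functional links as its nodes. It has an arc $\ell\to\ell'$ if the last label of $\ell$ is the first label of $\ell'$ and $\mathsf{sl}(\ell^-)\cap\mathsf{sl}(\ell')=\emptyset$. A strongly connected component $K$*

- splits *if it contains arcs $\ell\to\ell_1$ and $\ell\to\ell_2$ with $\mathsf{sl}(\ell_1)\cap\mathsf{sl}(\ell_2)=\emptyset$, and*
- merges *if it contains arcs $\ell_1\to\ell$ and $\ell_2\to\ell$ with $\mathsf{sl}(\ell_1^-)\cap\mathsf{sl}(\ell_2^-)=\emptyset$, where $\ell_1=\ell_2$ is allowed.*

*The TBox is* wild *if some component both splits and merges, and* tame *otherwise. A TBox with transitivity axioms is tame or wild according to whether $\mathcal T^\flat$ is.*

We can now state our main result.

**Theorem 4.3.** *Let $\mathcal T$ be a satisfiable Horn-$\mathcal{SHIQ}$ TBox in normal form, and let $\Sigma\supseteq\mathsf{sig}(\mathcal T)$.*

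1. *If $\mathcal T$ is tame, then an ε-exhaustive test suite can be computed from $\mathcal T$, $\Sigma$, and any rational $\varepsilon>0$.*
2. *If $\mathcal T$ is wild and $\Sigma$ contains a concept name not in $\mathcal T$, then $\varepsilon_0>0$ exists such that every test suite is passed by a sound, monotonic, and strongly faithful reasoner that is not $\varepsilon_0$-complete.*
3. *Deciding whether $\mathcal T$ is tame is ExpTime-complete.*

**Example 4.4.** A TBox with at most one slot is tame, since no component can split. This covers $\mathcal T_1=\{\top\sqsubseteq{\le}1\,f.\top\}$. Consider two otherwise disjoint $f$-paths of lengths $i$ and $j$ that start at the same individual and end at $a$ and $b$. The assertion $A(b)$ entails $A(a)$ exactly when $i=j$. Thus $\mathcal Q_A$ is not definable in monadic second-order logic, and so it has no monadic datalog rewriting.

The TBox $\mathcal T_2=\mathcal T_1\cup\{\top\sqsubseteq{\le}1\,g.\top\}$ is wild. The links with role sets $\{f\}$ and $\{g\}$ fill different slots, and their reverses fill none.

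Now obtain $\mathcal T_3$ from $\mathcal T_2$ by making $f^-$ and $g^-$ functional and adding $\top\sqsubseteq\forall f.B_1$, $\top\sqsubseteq\forall g.B_2$, and $B_1\sqcap B_2\sqsubseteq\bot$. Call a link *downward* if it contains $f$ or $g$, and *upward* if it contains $f^-$ or $g^-$. Any two upward links with the same first label share a slot. Hence no arc leads from a downward link to an upward one, and each component is entirely downward or entirely upward. Components of the first kind do not merge, and those of the second kind do not split. So $\mathcal T_3$ is tame, although it contains $\mathcal T_2$. ◇

In Sections 4.2 to 4.4 we assume that $\mathcal T$ has no transitivity axioms, until the final proof of the theorem.

### 4.2 Constructing Models from Links

A *frame* is a set of labelled vertices together with a set of triples $(u,\ell,v)$, where $\ell$ is a link from the label of $u$ to the label of $v$. We require that $(v,\ell^-,u)$ is present whenever $(u,\ell,v)$ is, and that two triples leaving the same vertex and filling a common slot have the same target.

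**Lemma 4.5.** *The vertices of each frame are contained in a model of $\mathcal T$ in which they have exactly their given labels and all roles specified by the triples hold.*

*Proof.* A frame defines an interpretation in the obvious way. Since its labels and links are realised in models, it satisfies all axioms other than the existential and at-most restrictions. The frame condition ensures the at-most restrictions.

Suppose that $u$ has label $t$ and violates $A\sqsubseteq\exists R.B$. Take a universal model $\mathcal J$ of $\mathcal T$ in which an individual $c$ is asserted to have the concepts in $t$. As $t$ is realised, $c$ has exactly this label. Let $e$ witness $\exists R.B$ at $c$, and let $\ell$ be the link of $(c,e)$.

We claim that no triple $(u,\ell',v)$ shares a slot with $\ell$. Otherwise, realise $\ell'$ by a pair $(d',e')$ in some model, and map $\mathcal J$ homomorphically into that model with $c\mapsto d'$. The shared slot forces $e\mapsto e'$. Then $\ell'$ contains $R$ and its last label contains $B$, so $v$ was already a witness.

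We can thus add a fresh vertex $v$ with the triples $(u,\ell,v)$ and $(v,\ell^-,u)$, and the result is again a frame. Repeating this for all violations and taking unions yields the model. □

### 4.3 Negative Result

**Lemma 4.6.** *A wild TBox simulates the free monoid or the free group on two generators. The simulating ABoxes need only concept names that occur in slots.*

*Proof.* Let $K$ split at $a\to b_1$, $a\to b_2$ and merge at $a_1\to b$, $a_2\to b$. We distinguish two cases.

- If some $z\in K$ has $\mathsf{sl}(z^-)=\emptyset$, let $M$ be the free monoid. We choose the merge so that $a_1=a_2=z$, with $b$ any successor of $z$ in $K$.
- Otherwise, let $M$ be the free group, which is nonamenable.

By strong connectivity, $K$ contains a walk $P_i$ with first node $b_i$ and last node $a_i$, and a walk $P$ with first node $b$ and last node $a$. We read each walk as a path with one edge for each of its links. Let $\mathcal P_i$ be the ABox describing $P_i$ followed by $P$. It asserts the roles of all these links, and those concept names of their labels that occur in slots. Its distinguished individuals are its two endpoints.

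Each link fills a slot, so the image of an individual in a model determines the image of the next one. In the group case, the same is true backwards. This proves property 1 of Definition 3.5.

For property 2, let $V$ be an $M$-set, and take vertices $x_v$ and $y_v$ for each $v\in V$. Using fresh inner vertices, add a copy of $P_i$ from $x_v$ to $y_{vg_i}$ and a copy of $P$ from $y_v$ to $x_v$, together with all reversed triples. We check the frame condition.

- At inner vertices, it follows from the definition of an arc.
- The links leaving $x_v$ are $a^-$, $b_1$, and $b_2$, whose slot sets are pairwise disjoint.
- The links leaving $y_v$ are $b$ and copies of $a_1^-$ and $a_2^-$. In the monoid case, these copies fill no slots. In the group case there is exactly one copy of each, and the three slot sets are pairwise disjoint.

Lemma 4.5 gives a model in which $\mathcal P_i$ leads from $x_v$ to $x_{vg_i}$. We identify $v$ with $x_v$. □

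### 4.4 Computing Test Suites for Tame TBoxes

In a tame TBox, every infinite simple path of functional links eventually follows a function, either forwards or backwards. We first show that all such paths can be cut cheaply. The lemma is a variant of the marker lemma of Slaman and Steel (1988); see also Kechris and Miller (2004).

For a partial function $\gamma$, a *ray* is an infinite sequence of distinct points $z_0,z_1,\dots$ such that either $z_{i+1}=\gamma(z_i)$ for all $i$ (a *forward* ray) or $z_i=\gamma(z_{i+1})$ for all $i$ (a *backward* ray).

**Lemma 4.7.** *Let $\gamma$ be a Borel partial function on a Borel set $Z\subseteq\{0,1\}^{\mathbb N}$, let $\nu$ be a finite Borel measure on $Z$, and let $\varepsilon>0$. Then some Borel set of measure less than $\varepsilon$ meets every ray.*

*Proof.* Let $Z_0$ be the set of points with infinite forward orbit. For $z\in Z_0$, let $u_j(z)$ be the lexicographically least word of length $j$ that is a prefix of infinitely many points of this orbit. These words extend one another. Their limit $u(z)$ is constant along the orbit. Put

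$$N_j=\{z\in Z_0\mid z\ne u(z)\text{ and }u_j(z)\text{ is a prefix of }z\}.$$

The sets $N_j$ are Borel and decreasing, and their intersection is empty. Each of them meets every infinite forward orbit, since at most one point of the orbit equals $u(z)$. Fix $j$ with $\nu(N_j)<\varepsilon/2$. Then $N_j$ meets all forward rays.

For $z\in Z_0$, let $d(z)$ be the least $i\ge0$ with $\gamma^i(z)\in N_j$. For $z\notin Z_0$, let $d(z)$ be the size of its forward orbit. Along a backward ray in $Z_0$ that avoids $N_j$, the value of $d$ increases by one at every step. Along a backward ray outside $Z_0$, it does so at all but finitely many steps, because only finitely many points of the ray lie in the orbit of $z_0$.

Choose an integer $p>2\nu(Z)/\varepsilon$. For some residue $c$, the set of points with $d(z)\equiv c\pmod p$ has measure less than $\varepsilon/2$. Its union with $N_j$ meets all rays. □

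**Lemma 4.8.** *A tame TBox has measurable models over every $\Sigma\supseteq\mathsf{sig}(\mathcal T)$.*

*Proof.* Let $\mathbb L$ be the set of triples $(\mathsf{tp}(d),\ell,\mathsf{tp}(e))$, where $\ell$ is the link of $(d,e)$ in some model. By compactness, $\mathbb L$ is closed. Call such a triple a *step* if its link is functional. The steps can be identified with a closed subset of $\{0,1\}^{\mathbb N}$.

Suppose that $(X,\ell,Y)$ fills $A\sqsubseteq{\le}1\,R.B$. Then a CQ $q$ belongs to $Y$ exactly when $\exists y.[R(x,y)\wedge B(y)\wedge q(y)]$ belongs to $X$. Similarly, a role $S$ belongs to $\ell$ exactly when $\exists y.[R(x,y)\wedge B(y)\wedge S(x,y)]$ belongs to $X$. Therefore:

$$\text{two steps that leave the same type and share a slot are equal.}\tag{5}$$

*Cutting the steps.* For each component $K$ of the link graph, we define a partial function $\gamma_K$ on the steps with links in $K$. Say that one step *follows* another if it starts where the other ends and their links form an arc.

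If $K$ does not split, then by (5) each of its steps is followed by at most one step in $K$, and $\gamma_K$ returns that step. Otherwise, $K$ does not merge. The reverses of any two steps in $K$ preceding a given step in $K$ then share a slot, so they are equal by (5). In this case, $\gamma_K$ returns the unique preceding step, if there is one. In both cases $\gamma_K$ has a closed graph and is Borel.

Fix $\mu$ and $\varepsilon$. To each edge $(X,r,Y)\in\mathbb E$ with $r\in\mathsf{sig}(\mathcal T)$, assign a triple $(X,\ell,Y)\in\mathbb L$ whose link contains $r$. Choosing the first suitable link in a fixed order makes the assignment Borel. Let $\nu$ be the sum of the image of $\mu$ under this assignment and the reversal of that image, restricted to the steps.

Applying Lemma 4.7 to each of the finitely many components gives a Borel set $C$ of steps with $\nu(C)<\varepsilon$ that meets all rays of all the $\gamma_K$. Delete from $\mathbb L$ the members of $C$ and their reverses. The edges whose assigned triples are deleted have $\mu$-measure less than $\varepsilon$.

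*Finiteness.* Let $\mathsf{Out}(X)$ be the set of types reachable from $X$ by retained steps. We claim that it is finite. By (5), only finitely many steps leave each type. If $\mathsf{Out}(X)$ were infinite, König's lemma would give an infinite path of retained steps through distinct types.

Consecutive links on this path form an arc, since otherwise (5) would make the second step the reverse of the first. The links thus eventually stay in one component $K$. A tail of the path is then a ray of $\gamma_K$ and meets $C$, which is a contradiction.

*The model.* Regard $\mathsf{Out}(X)$ as a finite structure with distinguished point $X$. Its points carry their concept names from $\Sigma$, and its edges are the retained steps with their links. Let $\varphi(X)$ be the isomorphism class of this structure. There are countably many such classes. The map $\varphi$ is Borel, because the class is determined by which sequences of slots can be followed from $X$, which of them reach the same type, and which names and links they encounter.

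Label each class by the label of its distinguished point, and take the triples $(\varphi(X),\ell,\varphi(Y))$ for all retained $(X,\ell,Y)\in\mathbb L$. We claim that this is a frame. Let $(X,\ell,Y)$ and $(X',\ell',Y')$ be retained triples that share a slot, with $\varphi(X)=\varphi(X')$. By (5), a pointed isomorphism $\mathsf{Out}(X)\to\mathsf{Out}(X')$ sends $Y$ to $Y'$. It restricts to an isomorphism $\mathsf{Out}(Y)\to\mathsf{Out}(Y')$, so $\varphi(Y)=\varphi(Y')$.

Extend the frame to a model by Lemma 4.5. Interpret the concept names outside $\mathsf{sig}(\mathcal T)$ according to the distinguished points, and the role names outside $\mathsf{sig}(\mathcal T)$ as full relations. Then $\varphi$ preserves names and violates only edges whose triples were deleted. □

*Proof of Theorem 4.3.* (Claim 1) Work with $\mathcal T^\flat$, and extend $\Sigma$ by its fresh names. By Lemma 4.8 and Theorem 3.12, an $\varepsilon/2$-good set $F$ exists. We can find one by enumeration, because goodness is decidable, as we now show.

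A candidate $F$-type or $F$-edge is realised exactly when $\mathcal T$ and its positive requirements do not entail the union of its omitted queries. This is decidable for $\mathcal{SHIQ}$ (Glimm, Horrocks, Lutz, & Sattler, 2008). Whether some name-preserving map satisfies a given set of $F$-edges is a knowledge base satisfiability problem. Given these finitely many answers, goodness is a sentence of linear real arithmetic.

Lemma 3.10 now yields an $n$ for which $\mathcal T^\flat$ has the $(n,\varepsilon)$-removal property. By Section 2.1, $\mathcal T$ has this property over the original $\Sigma$. The suite $\mathbf S^n$ is computable, and it is ε-exhaustive by Proposition 3.4.

(Claim 2) Apply Lemma 4.6 to $\mathcal T^\flat$. The simulating ABoxes contain no fresh names, and property 1 of Definition 3.5 uses only the at-most axioms. Property 2 survives closing the roles under transitivity and inclusions. Hence $\mathcal T$ simulates the same monoid or group, and Theorem 3.6 applies.

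(Claim 3) There are exponentially many candidate links. Each can be checked by a $\mathcal{SHIQ}$ satisfiability test of polynomial size, in which $\neg R(a,b)$ is expressed by $(\forall R.N)(a)$ and $\neg N(b)$ for a fresh $N$. Such tests take exponential time (Tobies, 2001). Definition 4.1 can then be checked in time polynomial in the size of the link graph and $\mathcal T$.

For hardness, subsumption $A\sqsubseteq B$ between concept names is ExpTime-hard for $\mathcal{ELI}$ TBoxes (Baader, Brandt, & Lutz, 2008). Put such a TBox into normal form and add

$$C\sqsubseteq A,\qquad C\sqcap B\sqsubseteq\bot,\qquad C\sqsubseteq{\le}1\,f.\top,\qquad C\sqsubseteq{\le}1\,g.\top,$$

with $C$, $f$, and $g$ fresh. The result is satisfiable. If the subsumption holds, then $C$ is empty in all models, there are no functional links, and the TBox is tame. Otherwise, some label $t$ contains $C$. Joining two copies of a model by one edge realises the links $(t,\{f\},t)$ and $(t,\{g\},t)$, and their common component both splits and merges. □

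## 5. Testing Reasoners Beyond Horn-SHIQ

Tameness is a finite combinatorial condition. We next show that, once axioms may identify the ends of arbitrary paths, approximate testability captures amenability itself.

Let $G$ be a group given by generators $g_1,\dots,g_k$ and finitely many relators. The Horn TBox $\mathcal T_G$ has role names $r_1,\dots,r_k$ and states that each $r_i$ and $r_i^-$ is total and functional. For each relator, written as a sequence of roles $R_1\cdots R_l$, it contains the rule

$$R_1(x_0,x_1)\wedge\dots\wedge R_l(x_{l-1},x_l)\to x_0\approx x_l.$$

The models of $\mathcal T_G$ are exactly the nonempty sets with a right action of $G$.

We use the following theorem (Ornstein & Weiss, 1980; Connes, Feldman, & Weiss, 1981; see Kechris & Miller, 2004). Let a countable amenable group act by Borel maps on a standard Borel space with a finite Borel measure, which need not be invariant. Then, on an invariant Borel set of full measure, the orbit equivalence relation is an increasing union of Borel equivalence relations with finite classes.

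**Theorem 5.1.** *Let $G$ be finitely presented, and let $\Sigma\supseteq\mathsf{sig}(\mathcal T_G)$ contain a concept name. Then $\mathcal T_G$ is approximately testable over $\Sigma$ if and only if $G$ is amenable.*

*Proof.* ($\Rightarrow$) If $G$ is nonamenable, then $\mathcal T_G$ simulates it with $\mathcal P_i=\{r_i(x,y)\}$, and Theorem 3.6 applies.

($\Leftarrow$) By Theorem 3.12, it suffices to construct measurable models. As in (5), the type of $d$ determines the type of $dg$. This defines a continuous action of $G$ on $\mathbb X$, and the $r_i$-edges in $\mathbb E$ are exactly the triples $(X,r_i,Xg_i)$. Thus $\mathbb X$ is itself a model of $\mathcal T_G$, where a concept name holds at the types that contain it. We interpret all other role names as full relations.

Given $\mu$ and $\varepsilon$, apply the cited theorem to the first marginal of $\mu$. Taking a sufficiently late relation in the union, and using singleton classes outside the set of full measure, gives a Borel equivalence relation with finite classes such that the edges $(X,r_i,Xg_i)$ between different classes have total measure less than $\varepsilon$.

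Regard each class as a finite structure with its concept names, its $r_i$-edges, and the lexicographic order on types. There are countably many isomorphism types of such structures. Choose one representative class for each type that occurs, and let $\varphi$ map each class onto its representative by the unique order isomorphism. This map is Borel, has countable range, preserves names, and violates only $r_i$-edges between different classes. □

**Corollary 5.2.** *It is undecidable whether a given satisfiable Horn TBox is approximately testable over a given signature.*

*Proof.* The trivial group is amenable, and the free group on two generators embeds into no amenable group. Amenability is thus a Markov property, and the Adian–Rabin theorem (Rabin, 1958) shows that it is undecidable from a finite presentation. The claim follows from Theorem 5.1. □

The TBoxes $\mathcal T_G$ generally lie outside OWL 2 DL and need not have decidable query answering. For them, we assert only the existence of the test suites.

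## 6. Conclusion

We have determined which Horn-$\mathcal{SHIQ}$ ontologies in normal form admit finite tests that bound the loss of every monotonic and weakly faithful reasoner, for all instance queries over every finite signature. Recursion alone does not prevent such guarantees, and neither does equality. They fail exactly when paths of functional links can both split and merge indefinitely. For ontologies that describe group actions, the corresponding boundary is amenability.

Several questions remain open. Our suites are computable, but the compactness argument gives no explicit bound on their size, and we make no claim about their practicality. A wild ontology may still admit guarantees for a particular query over its own signature, and we have not classified these cases. We have also not treated general conjunctive queries, inequality assertions, nominals, or non-Horn ontologies.

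## References

Adler, I., Lutz, C., Manière, Q., Przybyłko, M., & Schulze, L. (2026). Property testing for recursive query languages. arXiv:2609.03908.

Baader, F., Brandt, S., & Lutz, C. (2008). Pushing the EL envelope further. In *Proc. OWLED*.

Becker, O., Lubotzky, A., & Mosheiff, J. (2021). Testability of relations between permutations. In *Proc. FOCS*.

Benjamini, I., Schramm, O., & Shapira, A. (2010). Every minor-closed property of sparse graphs is testable. *Advances in Mathematics*, 223.

Chen, H., & Yoshida, Y. (2019). Testability of homomorphism inadmissibility: Property testing meets database theory. In *Proc. PODS*.

Connes, A., Feldman, J., & Weiss, B. (1981). An amenable equivalence relation is generated by a single transformation. *Ergodic Theory and Dynamical Systems*, 1.

Cuenca Grau, B., Motik, B., Stoilos, G., & Horrocks, I. (2012). Completeness guarantees for incomplete ontology reasoners: Theory and practice. *Journal of Artificial Intelligence Research*, 43.

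Dalmau, V., & Krokhin, A. (2013). Robust satisfiability for CSPs: Hardness and algorithmic results. *ACM Transactions on Computation Theory*, 5.

Eiter, T., Ortiz, M., Šimkus, M., Tran, T.-K., & Xiao, G. (2012). Query rewriting for Horn-SHIQ plus rules. In *Proc. AAAI*.

Glimm, B., Horrocks, I., Lutz, C., & Sattler, U. (2008). Conjunctive query answering for the description logic SHIQ. *Journal of Artificial Intelligence Research*, 31.

Haga, A., Lutz, C., Sabellek, L., & Wolter, F. (2021). How to approximate ontology-mediated queries. In *Proc. KR*.

Kazakov, Y. (2009). Consequence-driven reasoning for Horn SHIQ ontologies. In *Proc. IJCAI*.

Kechris, A. S., & Miller, B. D. (2004). *Topics in Orbit Equivalence*. Springer.

Kechris, A. S., & Tsankov, T. (2008). Amenable actions and almost invariant sets. *Proceedings of the AMS*, 136.

Kesten, H. (1959). Full Banach mean values on countable groups. *Mathematica Scandinavica*, 7.

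Kun, G., O'Donnell, R., Tamaki, S., Yoshida, Y., & Zhou, Y. (2012). Linear programming, width-1 CSPs, and robust satisfaction. In *Proc. ITCS*.

Lyons, R., & Nazarov, F. (2011). Perfect matchings as IID factors on non-amenable groups. *European Journal of Combinatorics*, 32.

Ornstein, D. S., & Weiss, B. (1980). Ergodic theory of amenable group actions I: The Rohlin lemma. *Bulletin of the AMS*, 2.

Papadimitriou, C. H., & Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43.

Rabin, M. O. (1958). Recursive unsolvability of group theoretic problems. *Annals of Mathematics*, 67.

Slaman, T. A., & Steel, J. R. (1988). Definable functions on degrees. In *Cabal Seminar 81–85*. Springer.

Tobies, S. (2001). *Complexity Results and Practical Algorithms for Logics in Knowledge Representation*. Ph.D. thesis, RWTH Aachen.

Zwick, U. (1998). Finding almost-satisfying assignments. In *Proc. STOC*.
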